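# A Barrier to Factor-Two Hardness for Minimum k-Cut: Low-Degree Reductions from Parity Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saran and Vazirani conjectured that minimum $k$-cut cannot be efficiently approximated within any constant below 2. We show that local reductions from parity equations cannot establish this. For a system in $N$ variables with fixed, expanding left-hand sides, *local* means two things. Edge weights have degree at most $N^{1/5}$ in the right-hand sides. The indicator of each part of the intended cut, other than the part containing a fixed vertex, has degree at most $\frac14\log_2N$ in the satisfying assignment. Whatever its size and running time, such a reduction has gap at most $2-10^{-6}$ on almost all right-hand sides, for large $N$. Under similar locality conditions, the same method rules out a proof of the Small-Set Expansion Hypothesis. Both results are unconditional; the two conjectures themselves remain open.

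## 1 Introduction

In the minimum $k$-cut problem we are given a graph with non-negative edge weights, and must partition its vertices into $k$ non-empty blocks so that the edges between blocks have minimum weight. Saran and Vazirani [SV] approximated this problem within $2-2/k$, and suggested that a factor of $2-\epsilon$ is intractable. Manurangsi [Ma] derived their conjecture from the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [RS]. No derivation from $P\ne NP$ is known.

This paper gives a reason. Many hardness proofs start from parity equations [Ha], or from a Label Cover instance built from them, and produce a graph whose intended solution is read off from a few variables at a time. We prove that no reduction of this kind, as defined in Section 2, achieves a gap above $2-10^{-6}$ for $k$-cut (Theorem 1). We also prove that none establishes SSEH (Theorem 2). For SSEH, where the set has constant density, each vertex of the intended solution may depend on as many as $N^{1/5}$ variables.

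It is an old observation that gadget reductions have trouble with expansion problems, since they map disjoint unions to disjoint unions; see the discussion in [Ma]. That observation does not apply once the starting instance is an expander, or once the reduction adds edges globally. Indeed, Feige [Fe] obtained hardness of bisection from random instances, and a recent preprint [OA] announces NP-hardness of uniform sparsest cut within every constant. (We neither use that result nor claim that its reduction is local.) Our theorems allow the graph to depend arbitrarily on the left-hand sides, and allow soundness to be required only for random instances.

Several ingredients are borrowed. The pseudo-expectations are due to Grigoriev [Gr] and Schoenebeck [Sc]. Tulsiani [Tu] pushed them through reductions to obtain integrality gaps; we push them through in order to extract a genuine cheap cut. Our conditioning step is a variant of global correlation rounding [BRS]. The sparse vectors that remain after it were suggested by the "zoom-in" sets of the Grassmann graph [KMS]. The Lagrangian treatment of $k$-cut follows [RaS]. The reduction to laminar near-minimum cuts follows the approach of Gupta, Lee and Li [GLL], who beat the factor 2 in time exponential in a power of $k$.

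We first define local reductions, and then develop the main tool in Sections 3 and 4. Section 5 treats $k$-cuts and Section 6 treats small-set expansion.

## 2 Local reductions

For $z\in\{\pm1\}^N$ and $S\subseteq[N]$, write $\chi_S(z)=\prod_{i\in S}z_i$. The *degree* of a function on a cube is that of its multilinear expansion. A *Boolean* function takes values in $\{0,1\}$.

Fix triples $A_1,\dots,A_M\subseteq[N]$. Each $b\in\{\pm1\}^M$ specifies the system of equations $\chi_{A_i}(z)=b_i$. Let $b(z)$ be the right-hand side satisfied by $z$. For $J\subseteq[M]$, let $\partial J$ be the symmetric difference of the triples in $J$, and let $b^J=\prod_{i\in J}b_i$. We assume throughout that the triples are *expanding*: for a constant $\gamma>0$,

$$|\partial J|\ge |J|/2\quad\text{whenever } |J|\le\gamma N .$$

We also assume that $N$ is sufficiently large in terms of $\gamma$.

For any constant $c$, a random choice of $M=cN$ triples is expanding with high probability, for some $\gamma>0$. Indeed, the probability that some $j$ triples cover fewer than $7j/4$ variables is at most $(O_c(j/N)^{1/4})^j$. If $j$ triples cover at least $7j/4$ variables, at least $j/2$ of these are covered exactly once. Furthermore, given $\xi>0$ and a large enough $c$, all but a $2^{-N}$ fraction of the $b$ admit no assignment satisfying more than a $\frac12+\xi$ fraction of the equations. This follows from Hoeffding's inequality and a union bound. A reduction from the gap version of the problem must therefore map almost every $b$ to a no-instance.

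**Definition.** A *local reduction to $k$-cut* consists of a finite vertex set $V$, a vertex $r\in V$, an integer $k\ge2$, a number $\tau>0$, and the following data.

1. For each pair $e$ of vertices, a weight $wt_b(e)\ge0$, of degree at most $N^{1/5}$ as a function of $b$. Call the resulting graph $G_b$.
2. For each non-empty $C\subseteq V-\{r\}$, a Boolean function $F_C(z)$ of degree at most $\frac14\log_2N$. For every $z$, the sets with $F_C(z)=1$ are pairwise disjoint, and there are exactly $k-1$ of them.

We require that, for every $z$, these $k-1$ sets and the rest of $V$ form a partition of weight at most $\tau$ in $G_{b(z)}$.

All of these data may depend arbitrarily on the triples. Nothing is assumed about the size of $V$ or about computability. The block containing $r$ may depend on all the variables. Condition 2 permits decision trees of depth $\frac14\log_2 N$.

**Remark:** Consider the Label Cover instance obtained from the equation-variable game by $u$ parallel repetitions. Each constraint depends on $u$ bits of $b$, and each intended label on $3u$ bits of $z$. Compose this with a reduction to $k$-cut in which $V$, $k$ and $\tau$ do not depend on the constraints, each weight depends on $j$ constraints, and each $F_C$ depends on $j$ labels. The composition is local whenever $3uj\le\frac14\log_2N$, and in particular for constant $u$ and $j$.

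## 3 Pseudo-expectations

Let $D$ be even. A *pseudo-expectation of degree $D$* is a linear functional $\tilde E$ on functions of $z$ of degree at most $D$, such that $\tilde E1=1$ and $\tilde Eg^2\ge0$ whenever $\deg g\le D/2$. Positivity gives the Cauchy–Schwarz inequality, and hence $|\tilde E\chi_S|\le1$. It also gives the following fact, which we use constantly.

(P) If $f\le g$ are Boolean and of degree at most $D/2$, then $\tilde Ef\le\tilde Eg$, because $g-f=(g-f)^2$.

Call $\tilde E$ *discrete* if every $\tilde E\chi_S$ lies in $\{0,1,-1\}$. The monomial $\chi_S$ is then *free* if $\tilde E\chi_S=0$, and *fixed* otherwise.

The construction in the next lemma is that of [Gr, Sc]. We include the proof since we need its dependence on $b$.

**Lemma 1** *There are discrete pseudo-expectations $\tilde E_b$ of degree $D=2\lfloor\gamma N/16\rfloor$ with the following property. If $Q(z,b)$ has degree at most $D$ in $z$ and at most $\gamma N/2$ in $b$, then for uniform $b$ and $z$,*

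$$E_b\,\tilde E_b\,Q(\cdot,b)=E_z\,Q(z,b(z)).$$

**Proof:** Let $|S|\le D$. If $S=\partial J$ for some $J$ with $|J|\le\gamma N/2$, put $\tilde E_b\chi_S=b^J$. Otherwise put $\tilde E_b\chi_S=0$. By expansion, such a $J$ is unique and has $|J|\le2D$.

For sets of size at most $D/2$, write $S\sim S'$ if $\chi_{S\triangle S'}$ is fixed. Suppose $J$ witnesses $S\sim S'$ and $J'$ witnesses $S'\sim S''$. Then $J\triangle J'$ has size at most $4D\le\gamma N/2$ and witnesses $S\sim S''$. So $\sim$ is an equivalence relation, and the signs multiply. The matrix $(\tilde E_b\chi_S\chi_{S'})$ is therefore block diagonal, with blocks of the form $xx^T$. This proves positivity.

Finally, for $Q=\chi_S\,b^J$, both sides of the identity equal 1 if $S=\partial J$, and 0 otherwise. ∎

Let $\tilde E$ be discrete, $\chi_Y$ free, and $\sigma=\pm1$. *Fixing* $\chi_Y$ to $\sigma$ means passing to the functional

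$$\tilde E'g=\tilde E[(1+\sigma\chi_Y)g].$$

**Lemma 2** *The functional $\tilde E'$ is a discrete pseudo-expectation, whose degree is smaller by $2|Y|$. Under it, $\chi_S$ is fixed if either $\chi_S$ or $\chi_{S\triangle Y}$ was fixed under $\tilde E$.*

**Proof:** We have $\tilde E'1=1$ and $(1+\sigma\chi_Y)g^2=\frac12((1+\sigma\chi_Y)g)^2$. So $\tilde E'$ is a pseudo-expectation for either sign $\sigma$. Now $\tilde E'\chi_S=\tilde E\chi_S+\sigma\tilde E\chi_{S\triangle Y}$. If both terms were non-zero, one choice of $\sigma$ would give $|\tilde E'\chi_S|=2$, which is impossible. ∎

Let $L=\lceil N^{2/3}\rceil$. A *descendant* of $\tilde E_b$ is obtained by successively fixing at most $L$ monomials, each of degree at most $N^{1/5}$. Descendants have degree at least $D/2$. Every polynomial used below has degree $O(N^{0.95})$, so degree restrictions will not arise again.

The next lemma transfers a bound on the cost from satisfiable systems to all descendants at once.

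**Lemma 3** *Let $Q(z,b)$ have degree at most $2N^{1/5}$ in $z$ and at most $N^{1/5}$ in $b$. Suppose $0\le Q(z,b(z))\le\tau$ for all $z$, where $\tau>0$. Then there is $\bar\tau=(1+O(N^{-1/12}))\tau$ such that, for all but a $2^{-L}$ fraction of the $b$, every descendant $\tilde E'$ of $\tilde E_b$ has $\tilde E'Q(\cdot,b)\le\bar\tau$.*

**Proof:** Let $q$ be a power of two in $[N^{3/4},2N^{3/4})$. The numbers $\tilde E_bQ^q$ are non-negative, and by Lemma 1 their average is at most $\tau^q$. So $\tilde E_bQ^q\le2^L\tau^q$ for all but a $2^{-L}$ fraction of the $b$.

A descendant has the form $\tilde E'g=2^j\tilde E_b[pg]$, with $p$ Boolean and $j\le L$. Since $(1-p)Q^q$ is a square, $\tilde E'Q^q\le4^L\tau^q$. Repeated use of Cauchy–Schwarz gives $(\tilde E'Q)^q\le\tilde E'Q^q$. Take $\bar\tau=4^{L/q}\tau$. ∎

## 4 Sparse coordinates

We now show that, after a few fixings, the covariance of a local solution is a sum of genuine vectors with small support. This is where locality is used.

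**Lemma 4** *Let $F_1,\dots,F_n$ be Boolean functions of $z$, and let $K>0$. Assume one of the following.*

*(a) Each $F_i$ has degree at most $\frac14\log_2N$, and $\sum_i\tilde E'F_i\le K$ for every descendant $\tilde E'$ of $\tilde E_b$.*

*(b) Each $F_i$ depends on at most $N^{1/5}$ variables, and $n\le KN^{1/5}$.*

*Then there are a descendant $\tilde E'$ and vectors $\phi_1,\phi_2,\ldots\in\mathbb R^n$, each with at most $KN^{-1/6}$ non-zero entries, such that, with $m_i=\tilde E'F_i$,*

$$\tilde E'F_iF_j=m_im_j+\sum_a\phi_a(i)\phi_a(j)\quad\text{for all }i,j.\tag{1}$$

**Proof:** Let $t$ be the largest degree of an $F_i$, and let $\tilde E'$ be any descendant. In the semi-inner product $\tilde E'[fg]$, the monomials of degree at most $t$ are unit vectors. By discreteness, any two of them are equal up to sign, or orthogonal.

Choose one monomial from each class of parallel monomials, with 1 representing the class of fixed monomials. These form an orthonormal basis. For each representative $\chi_Y\neq1$, put $\phi_Y(i)=\tilde E'[F_i\chi_Y]$. Then (1) is Parseval's identity.

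Start from $\tilde E_b$. As long as some $\phi_Y$ has more than $KN^{-1/6}$ non-zero entries, fix $\chi_Y$. It remains to show that this process stops within $L$ steps.

Assume (a). A Boolean function of degree $t$ has integer coefficients as a polynomial in the variables $(1-z_i)/2$. Hence its coefficients in the basis $\chi_S$ are multiples of $2^{-t}$. Each $\phi_Y(i)$ is a signed sum of such coefficients, so

$$\|\phi_Y\|^2>KN^{-1/6}4^{-t}\ge KN^{-2/3}.$$

Fixing $\chi_Y$ to $\sigma$ replaces $m$ by $m+\sigma\phi_Y$. For one of the two signs, $\|m\|^2$ grows by at least $\|\phi_Y\|^2$; choose that sign. Since $0\le m_i\le1$, we always have $\|m\|^2\le\sum m_i\le K$. So there are fewer than $L$ steps.

Assume (b). The fixed monomials in the variables of $F_i$ form a vector space over $GF(2)$, of dimension at most $N^{1/5}$. If $\phi_Y(i)\ne0$, some free monomial in these variables is parallel to $\chi_Y$. By Lemma 2, fixing $\chi_Y$ enlarges this space. Thus each step increases the sum of the dimensions by more than $KN^{-1/6}$. This sum is at most $KN^{2/5}$, so there are at most $N^{17/30}<L$ steps. ∎

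For a matrix $W$ and an index set $B$, write $W(B)=\sum_{i,j\in B}W_{ij}$. The next lemma is the standard proof of Cheeger's inequality, applied to each $\phi_a$.

**Lemma 5** *In the setting of Lemma 4, let $W$ be symmetric and non-negative, with row sums at most 1. Let $0\le\theta\le1$, and suppose $W(B)\le\theta|B|$ whenever $|B|\le KN^{-1/6}$. Then the descendant of Lemma 4 satisfies*

$$\sum_{i,j}W_{ij}\,\tilde E'F_iF_j\le m^TWm+\sqrt{\theta(2-\theta)}\,\sum_im_i(1-m_i).$$

**Proof:** Let $\phi$ be a non-zero $\phi_a$. Define $x$ by $\sum W_{ij}\min(\phi_i^2,\phi_j^2)=x\|\phi\|^2$. Integrating the hypothesis over the level sets of $\phi^2$ gives $x\le\theta$. The bound on row sums gives $\sum W_{ij}\max(\phi_i^2,\phi_j^2)\le(2-x)\|\phi\|^2$. By Cauchy–Schwarz,

$$\phi^TW\phi\le\sqrt{x(2-x)}\,\|\phi\|^2\le\sqrt{\theta(2-\theta)}\,\|\phi\|^2 .$$

Now sum over $a$ and use (1). Taking $i=j$ in (1) shows that $\sum_a\phi_a(i)^2=m_i(1-m_i)$. ∎

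## 5 The bound for k-cuts

This section is devoted to the main result.

**Theorem 1** *Fix expanding triples, with $N$ sufficiently large, and any local reduction to $k$-cut. For all but a $2^{-N^{2/3}}$ fraction of the right-hand sides $b$, the graph $G_b$ has a $k$-cut of weight at most $(2-10^{-6})\tau$.*

For distinct vertices $u,v$, let $Y_{uv}$ be the sum of $F_C$ over the sets containing $u$ but not $v$. Any sum of $F_C$'s over sets with a common vertex is Boolean, since at most one of these sets is chosen. The function

$$X_{uv}=Y_{uv}+Y_{vu}-Y_{uv}Y_{vu}$$

indicates that the intended partition separates $u$ from $v$. Apply Lemma 3 to $Q=\sum_e wt_b(e)X_e$, and fix a $b$ for which its conclusion holds. We drop the subscript from $wt_b$.

Let $OPT$ be the weight of a minimum $k$-cut of $G_b$, and let $\eta=1/750000$. Since $\bar\tau=(1+o(1))\tau$, it suffices to derive a contradiction from

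$$OPT>(2-\eta)\bar\tau.\tag{2}$$

The plan is as follows. Under (2), almost all the intended parts are near-minimum cuts of a suitable subgraph, and they share most of their edges. Lemma 5 then produces genuine cuts that share many edges, and these are too cheap.

For a partition $P$ of $V$, let $|P|$ be its number of blocks and $wt(P)$ the weight between blocks.

**Lemma 6** *For every $\lambda\ge0$, $\ \min_P\,(wt(P)-\lambda|P|)\le\bar\tau-\lambda k$.*

**Proof:** Let $x_e=\tilde E_bX_e\in[0,1]$. Take any spanning tree of the complete graph on $V$, rooted at $r$. Assign each set $C$ to one of its vertices nearest to $r$. The sum of $F_C$ over the sets assigned to $u$ is Boolean, and is at most $X_e$ for the edge $e$ from $u$ to its parent. Since $\sum F_C=k-1$, (P) shows that the tree has $x$-length at least $k-1$.

Let $P_y$ consist of the components of the graph of pairs with $x_e\le y$. Then $\int_0^1wt(P_y)\,dy\le\sum wt(e)x_e\le\bar\tau$. By Kruskal's algorithm, $\int_0^1(|P_y|-1)\,dy$ is the $x$-length of a minimum spanning tree, and so is at least $k-1$. The lemma follows by averaging over $y$. ∎

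We use the following consequence of the principal sequence of partitions [Na]; see also [RaS]. There are $\lambda\ge0$ and two minimizers $P_1,P_2$ of $wt(P)-\lambda|P|$ such that $|P_1|<k\le|P_2|$, and $P_2$ is obtained from $P_1$ by splitting a single block. Put

$$a=wt(P_1),\qquad h=k-|P_1|,\qquad \ell=|P_2|-|P_1|.$$

That block is split into $\ell+1$ pieces, with weight $\lambda\ell$ between them. Lemma 6 gives $a+\lambda h\le\bar\tau$. From now on, scale the weights so that $\bar\tau=h/2$.

**Lemma 7** *We have $a<\eta h/2$ and $\lambda>1/3$. Any refinement of $P_1$ with fewer than $k$ blocks can be given one more block by cutting weight at most $1+2\eta$.*

**Proof:** Cut off $h$ of the $\ell+1$ pieces, chosen at random. The expected additional weight is

$$\lambda h\,\frac{2\ell+1-h}{\ell+1}\le\lambda h(2-h/\ell).$$

So $OPT\le a+\lambda h(2-h/\ell)$. Together with (2) and $a+\lambda h\le\bar\tau$, this gives $a+\lambda h^2/\ell<\eta\bar\tau$ and $\lambda h>(1-\eta)\bar\tau$. The first two claims follow, and also $h/\ell<\eta/(1-\eta)$.

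The boundaries of the pieces within their block sum to $2\lambda\ell\le\ell$. So each of the $h$ lightest pieces has boundary at most $1/(1-h/\ell)\le1+2\eta$. Consider a refinement of $P_1$ in which each of these $h$ pieces is a union of blocks. It has at least $k$ blocks. Hence, in a refinement with fewer blocks, one of these pieces splits some block, and we cut that block along it. ∎

Given a partition $P$, choose a *root* in each block, with $r$ as the root of its own block. A non-empty set is *rootless* if it contains no root. Let $d(C)$ be the weight of the edges that leave $C$ but lie inside blocks of $P$. For every descendant $\tilde E'$, with $m_C=\tilde E'F_C$, we have

$$\sum_{C\text{ rootless}}m_C\ge k-|P|,\qquad\sum_{C\text{ rootless}}d(C)\,m_C\le2\bar\tau=h.\tag{3}$$

The first inequality holds because the sets containing any one root other than $r$ contribute at most 1 to $\sum m_C=k-1$. The second follows by applying (P) to $Y_{uv}\le X_{uv}$ at both ends of each edge.

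**Lemma 8** *$h\ge1000$.*

**Proof:** Suppose not, and take $P=P_1$. By minimality of $P_1$, splitting any block costs at least $\lambda$. So $d(C)>1/3$ for every rootless $C$. By (3), Lemma 4(a) applies to the rootless sets with $K=3000$.

For large $N$ we have $KN^{-1/6}<1$, so every $\phi_a$ vanishes. By (1), each rootless $C$ has $m_C\in\{0,1\}$, and the sets with $m_C=1$ are pairwise disjoint. By (3), there are at least $h$ of them. Every edge leaving one of them has $\tilde E'X_e=1$, so these edges weigh at most $\bar\tau$ in total.

Cutting them refines $P_1$ into at least $k$ blocks. Thus $OPT\le a+\bar\tau<(1+\eta)\bar\tau$, contradicting (2). ∎

A *cheap move* refines a partition by adding $i$ blocks, for some $1\le i\le h/2$, while cutting additional weight at most $0.998\,i$.

**Lemma 9** *There is a partition $P$ that admits no cheap move and has $k-|P|>0.998\,h$.*

**Proof:** Starting from $P_1$, make cheap moves until none is available or at least $h/500$ blocks have been added. In the second case we have added at most $h$ blocks, and we complete the partition using Lemma 7. The resulting $k$-cut has weight at most

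$$a+(1+2\eta)h-0.002\cdot h/500<(1-\eta/2)h=(2-\eta)\bar\tau .$$

This contradicts (2). ∎

Fix this $P$ and its roots. Every rootless set has $d(C)>0.998$. Call a rootless set *light* if $d(C)<1.02$.

A light set lies within one block, since it contributes more than $0.998$ in each block that it meets. The light sets form a laminar family. Indeed, two crossing light sets would add three blocks at cost less than $2.04$, which is a cheap move. The *parent* of a light set is the smallest light set properly containing it, if there is one.

From here on we consider only edges inside blocks of $P$. An edge leaving a light set $C$ is *short for $C$* unless it also leaves the parent of $C$. The light sets that contain one end of an edge, but not the other, form a chain. The edge is short only for the largest set in this chain. So each edge is short for at most two sets.

For distinct light sets $C,C'$, let $H_{CC'}$ be the weight of the edges that are short for both. Put $H_{CC}=0$. The row sums of $H$ are less than $1.02$.

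**Lemma 10** *The short edges of each light set weigh at least $0.954$. Any family $B$ of at most $h/2$ light sets has $H(B)\le0.044\,|B|$.*

**Proof:** Cutting off a set and its parent adds two blocks, and is not a cheap move. So their boundaries share weight less than $2(1.02-0.998)=0.044$. This proves the first claim.

Suppose an edge is short for both $C$ and $C'$. If $C$ has a parent, that parent contains both ends of the edge, and so properly contains $C'$ by laminarity. By symmetry, $C$ and $C'$ have the same parent, or both have none. It therefore suffices to prove the second claim when all sets in $B$ have the same parent, or all have none.

These sets are pairwise disjoint. Cutting them off adds $|B|$ blocks, at cost at most $1.02\,|B|-H(B)/2$. This cost must exceed $0.998\,|B|$, which gives the claim. ∎

We can now complete the proof of Theorem 1. For any descendant $\tilde E'$, let $\nu$ be the sum of $m_C$ over the light sets, and $R$ the sum over all rootless sets. By (3) and Lemma 9,

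$$R>0.998\,h,\qquad 0.998\,\nu+1.02\,(R-\nu)\le h .$$

It follows that

$$0.816\,h\le\nu\le1.003\,h.\tag{4}$$

If $e$ is short for $C$ and $C'$, then $F_C+F_{C'}-F_CF_{C'}\le X_e$. If it is short only for $C$, then $F_C\le X_e$. Apply (P) and sum over the edges with their weights. By Lemma 10,

$$0.954\,\nu\le\bar\tau+\tfrac12\sum_{C,C'}H_{CC'}\,\tilde E'F_CF_{C'} .$$

By (4), the double sum is at least $0.55\,h$, for every descendant.

Next apply Lemmas 4(a) and 5 to the light sets, with $K=1.003\,h$, $W=H/1.02$ and $\theta=0.044/1.02$. The hypothesis on $W$ holds by Lemma 10, since $KN^{-1/6}\le h/2$. As $1.02\sqrt{2\theta}<0.3$, we obtain a descendant with

$$0.55\,h\le m^THm+0.3\,\nu,\qquad\text{and hence}\qquad m^THm\ge0.24\,h .$$

Form a random family $B$ by including each light set $C$ independently with probability $m_C/3$. Then

$$E\,H(B)=m^THm/9>0.026\,h.$$

The size $Z=|B|$ has mean $\mu\le0.335\,h$ and variance at most $\mu$. If $Z\le h/2$, then $H(B)\le0.044\,Z$ by Lemma 10. If $Z>h/2$, then $Z-\mu\ge0.33\,Z$, and so

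$$H(B)\le1.02\,Z\le1.02\cdot19\,(Z-\mu)^2/h .$$

Consequently

$$E\,H(B)\le0.044\,\mu+1.02\cdot19\,\mu/h\le0.015\,h+7\le0.022\,h,$$

where the last step uses Lemma 8. This contradiction proves Theorem 1. ∎

**Remark:** The vertex $r$ only accounts for one block. If the $k-1$ chosen sets are allowed to contain $r$, the counts in Lemma 6 and in (3) drop by one. For $k\ge3$, the same proof then gives a $(k-1)$-cut of weight at most $(2-10^{-6})\tau$.

## 6 Small-set expansion

SSEH asserts that for every $\epsilon>0$ there is a $\delta>0$ for which the following problem is NP-hard. Given a regular graph on $n$ vertices, decide whether some set of $\delta n$ vertices has expansion at most $\epsilon$, or every such set has expansion at least $1-\epsilon$. We normalize weighted degrees to 1, allow loops, and write $out(S)$ for the weight leaving $S$.

**Theorem 2** *Fix expanding triples. Let $G_b$ be regular graphs on a common set $V$ of $n$ vertices, with weights of degree at most $N^{1/5}$ in $b$. Suppose that each $z$ is assigned a set $S(z)$ of exactly $k\ge1$ vertices, with $out(S(z))\le\epsilon k$ in $G_{b(z)}$, where $\epsilon>0$. Let $F_u(z)$ indicate that $u\in S(z)$. Assume either that*

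*(a) each $F_u$ has degree at most $\frac14\log_2N$; or that*

*(b) each $F_u$ depends on at most $N^{1/5}$ variables, and $k\ge nN^{-1/5}$.*

*Then for all but a $2^{-N^{2/3}}$ fraction of the $b$, the graph $G_b$ has a set of exactly $k$ vertices with $out\le(7\epsilon^{1/3}+o(1))k$, as $N\to\infty$.*

In particular, for $\epsilon\le1/400$ and large $N$, such a reduction maps almost no $b$ to a no-instance.

**Proof:** Put $\kappa=2\epsilon^{1/3}$ and $s=kN^{-1/6}$. We may assume $\kappa\le1$, since otherwise the claim is trivial. Apply Lemma 3 to $Q=\sum_{\{u,v\}}wt_b(uv)(F_u-F_v)^2$. Fix a $b$ such that $\tilde E'Q\le\bar\epsilon k$ for all descendants, where $\bar\epsilon=(1+o(1))\epsilon$.

Grow a set $T$, initially empty, as follows. While $|T|<k$, look for a non-empty $B\subseteq V-T$ with $|B|\le s$ that sends weight at most $\kappa|B|$ to $V-T-B$, and add it to $T$. Every intermediate set $T'$ has $out(T')\le\kappa|T'|$.

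If $|T|$ reaches $k$, discard the fewer than $s$ surplus vertices. Adding or removing a vertex changes $out$ by at most 1, so we are done in this case.

Otherwise let $U=V-T$. Let $W$ be the weight matrix on $U$, with its diagonal increased to make the row sums 1. Since the process stopped, $W(B)\le(1-\kappa)|B|$ whenever $|B|\le s$. Apply Lemmas 4 and 5 to the functions $F_u$, $u\in U$, with $K=k$ and $\theta=1-\kappa$. Write $\Gamma=\sum_{u\in U}m_u(1-m_u)$. Keeping only the terms of $Q$ within $U$, and using $m^TWm\le\|m\|^2$, we get

$$\bar\epsilon k\ge\sum_{u\in U}m_u-\sum_{u,v\in U}W_{uv}\,\tilde E'F_uF_v\ge\bigl(1-\sqrt{1-\kappa^2}\bigr)\Gamma\ge\kappa^2\Gamma/2 .$$

Thus $\Gamma\le(\frac12+o(1))\epsilon^{1/3}k$.

Let $B_0=\{u\in U:m_u\ge\frac12\}$. Its indicator vector is within $2\Gamma$ of $m$ in $\ell_1$ distance on $U$. By (P), $|m_u-m_v|\le\tilde E'(F_u-F_v)^2$. So $B_0$ sends weight at most $\bar\epsilon k+2\Gamma$ to $U-B_0$. It sends weight at most $out(T)\le\kappa k$ to $T$.

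Since $\sum_{u\in V}\tilde E'F_u=k$, we have $|B_0|\le k+2\Gamma$ and $|B_0|+|T|\ge k-2\Gamma$. Hence some intermediate set $T'$, possibly empty, makes $|B_0\cup T'|$ differ from $k$ by at most $2\Gamma+s$. Adjusting $B_0\cup T'$ to size exactly $k$ gives a set with

$$out\le\bar\epsilon k+4\Gamma+2\kappa k+s\le(7\epsilon^{1/3}+o(1))k .$$

∎

## 7 Discussion and open problems

Our theorems concern a class of reductions. They do not give a better algorithm for arbitrary graphs, and they leave open whether a factor of $2-\epsilon$ is NP-hard. They do show what a proof must contain. On systems with expanding left-hand sides, it must violate the definition in Section 2, for instance by making the graph depend globally on the right-hand sides, or by using intended parts of higher degree.

It is natural to ask whether SSEH follows from the Unique Games Conjecture; the converse was proved in [RS]. Theorem 2 excludes every reduction from Unique Games that meets its hypotheses after composition with a reduction from parity equations to Unique Games.

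Can the degree bound in Theorem 1 be raised from $\frac14\log_2N$ to a power of $N$? Our proof uses it only to ensure that non-zero coordinates are not too small. For small-set expansion, the uncovered case includes solutions of super-logarithmic degree and polynomially small density.

We have not optimized the constant $2-10^{-6}$. What is the largest gap attainable by a local reduction? Finally, discreteness of the pseudo-expectation is what provides the basis in Lemma 4. A substitute for that basis, valid for arbitrary pseudo-expectations, could turn this barrier into an algorithm.
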